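\documentclass{llncs}

\usepackage{amsmath, amssymb}

\newcommand{\type}{\mbox{\sl Type}}
\newcommand{\lam}[3]{\lambda #1{:}#2.\,#3}
\newcommand{\prd}[3]{\Pi #1{:}#2.\,#3}
\newcommand{\lams}[3]{\lambda \overrightarrow{#1{:}#2}.\,#3}
\newcommand{\prds}[3]{\Pi \overrightarrow{#1{:}#2}.\,#3}
\newcommand{\seq}[1]{\overrightarrow{#1}}
\newcommand{\nat}{\mathit{nat}}

\begin{document}

\title{A Local Proof of the Rigidity Theorem for LF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Expressions of the Logical Framework (LF) repeat much of their typing
information, and proof search benefits from not checking it twice.
Snow, Baelde and Nadathur identified one such repetition: when a
variable occurs {\it rigidly} in a well-typed expression, the typing of
an instance of that expression implies the typing of the object
substituted for the variable. Their proof descends through two
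derivations at once and keeps their types related at every step. We
show that it is enough to compare types at one place, the innermost
application around the occurrence. The argument treats objects and base
types together and does not assume that the substitution is well-typed.
When substitution is literal and capture avoiding, it gives the theorem
as stated. When instances are also $\beta$-normalized, it gives the
theorem for normal objects up to the annotations on their leading
abstractions. We show that this qualification cannot be dropped.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Logical Framework (LF)~\cite{hhp} represents the rules of a formal
system by dependent types. Using a rule of type $\prds{x}{B}{A}$ in
proof search means matching $A$ with the goal and then checking that
the object $N_i$ found for each $x_i$ has the expected type. Since the
goal is already known to be well-formed, many of these checks repeat
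earlier work. The main result of Snow, Baelde and
Nadathur~\cite[Theorems~1 and~2]{sbn}, which we call the {\it rigidity
theorem}, says that the check on $N_i$ is redundant if $x_i$ has an
occurrence that no instantiation can disturb.

The obstacle to proving this is that the other objects $N_j$ may be
ill-typed, so that the substitution property of LF is not available.
The proof in~\cite{sbn} is an induction on rigidity. It follows the
path to the occurrence in the derivation for the expression and in the
derivation for its instance, and must keep the two typing judgments in
correspondence all the way down.

Our starting point is that no type needs to be carried along this path.
In $\mathit{append}~(\mathit{cons}~X~L)~K~(\mathit{cons}~X~M)$, the
type required of $X$ is dictated by the declaration of $\mathit{cons}$,
whatever lies above it. The same holds in every well-typed instance.
This fact is familiar for algebraic terms~\cite{blanqui}, and we show
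that it also suffices in the presence of binders and
$\beta$-reduction. The resulting proof has no induction on rigidity and
no separate case for types. It consists of using the typing rule for
applications at the head just above the occurrence and at the
occurrence itself.

The statement in~\cite{sbn} can be read with or without normalization
after substitution, and one argument covers both readings. Without
normalization, we obtain exactly the stated conclusion. With it, the
statement needs a small correction, because reduction discards the
annotations on the leading abstractions of $N_i$. For normal $N_i$, we
prove that the conclusion holds once these annotations are reset, and
hence for $N_i$ itself if they were right to begin with.

Section~\ref{sec:lf} recalls LF and the elementary facts about it that
we use. Section~\ref{sec:redundancy} proves the theorem, applies it to
proof search and compares the proof with earlier ones.
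Section~\ref{sec:conclusion} concludes.

\section{The Edinburgh Logical Framework}
\label{sec:lf}

We use the presentation of LF in~\cite{sbn}. Kinds, type families and
objects are given by
\begin{align*}
K &:= \type \mid \prd{x}{A}{K}, \\
A &:= u \mid \prd{x}{A}{B} \mid \lam{x}{A}{B} \mid A~M, \\
M &:= x \mid \lam{x}{A}{M} \mid M~N.
\end{align*}
A {\em base type} has the form $u~M_1\ldots M_m$. In $\lam{x}{A}{M}$ we
call $A$ the {\em annotation}. Substitution is simultaneous, avoids
capture and performs no reduction. We write $P^\beta$ for the
$\beta$-normal form of $P$, and {\em normal} always means
$\beta$-normal. A statement that mentions $P^\beta$ includes the claim
that this form exists. A well-formed expression is {\em canonical} if
it is normal and all its variable occurrences are fully applied.

A context is {\em valid} if it declares distinct variables, each with a
type or kind that is well-formed under the preceding declarations. In a
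valid context $\Psi$, $\type$ is a well-formed kind. The product
$\prd{x}{A}{Q}$ is a well-formed kind (has kind $\type$) if
$\Psi\vdash A:\type$ and $Q$ is a well-formed kind (has kind $\type$)
in $\Psi,x:A$. The other rules are common to objects and families and
appear in Figure~\ref{fig:rules}. When $\Psi\vdash P:Q$ is derivable we
call $Q$ the {\em classifier} of $P$.

\begin{figure}
\[
\frac{\Psi\ \text{valid}\qquad w:Q\in\Psi}{\Psi\vdash w:Q^\beta}
\ \mbox{\sl var}
\qquad\quad
\frac{\Psi\vdash A:\type\qquad \Psi,x:A\vdash P:Q}
     {\Psi\vdash \lam{x}{A}{P}:\prd{x}{A^\beta}{Q}}
\ \mbox{\sl abs}
\]
\[
\frac{\Psi\vdash P:\prd{x}{A}{Q}\qquad \Psi\vdash M:A}
     {\Psi\vdash P~M:(Q[M/x])^\beta}
\ \mbox{\sl app}
\]
\caption{Rules for variables, abstractions and applications}
\label{fig:rules}
\end{figure}

We need four standard facts, none of which concerns rigidity.

\paragraph{(F1) Confluence.}
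On all expressions, well-typed or not, $\beta$-reduction is
confluent~\cite{hhp}. It is also preserved by substitution and creates
no free variables.

\paragraph{(F2) Inversion.}
There is one rule for each form of expression. Hence a classifier in a
given context is unique, and it is normal. The free variables of a
well-typed expression and of its classifier are declared in the
context. Each subexpression is well-typed in the context extended by
the binders above it.

\paragraph{(F3) Applications.}
If $F$ has classifier $E$ and $F~M_1\ldots M_m$ has classifier $Q$,
then $E$ has the form $\prds{z}{D}{Q_0}$ with $m$ binders, and
\[
M_j : (D_j[M_1/z_1,\ldots,M_{j-1}/z_{j-1}])^\beta,
\qquad
Q=(Q_0[M_1/z_1,\ldots,M_m/z_m])^\beta .
\]
This is {\sl app} used $m$ times, as in the backchaining rule
of~\cite{sbn}. The $m$ products are present in $E$ from the start,
since substituting objects and normalizing cannot turn any other normal
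classifier into a product.

For $\seq{z}$ we may take any distinct variables that are not free in
$E$. If the arguments are themselves such variables, we take $z_j$ to
be the $j$th argument, and the substitutions disappear. Thus, for
distinct variables $y_j$ of types $C_j$ that are not free in $E$,
\begin{equation}
\label{eq:pattern}
F:E \quad\text{and}\quad F~y_1\ldots y_m:Q
\qquad\text{imply}\qquad
E=\prds{y}{C}{Q}.
\end{equation}

\paragraph{(F4) Restriction.}
Suppose that $\Psi\vdash P:Q$. Let $\Phi$ be a list of distinct
declarations from $\Psi$, in any order, each mentioning only variables
declared before it in $\Phi$. If $\Phi$ declares the free variables of
$P$, then $\Phi$ is valid and $\Phi\vdash P:Q$.

This is strengthening together with permutation~\cite{hhp}, and it is
easy to see for the present rules. Apart from requiring validity, a
derivation consults its context only at the free variables of the
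expression being checked. It can therefore be repeated in any valid
context that has the same declarations for them. Doing so for the
declarations of $\Phi$ from left to right shows that $\Phi$ is valid,
and we then do so for $P$.

\section{Redundancy at a single application}
\label{sec:redundancy}

Fix contexts $\Gamma$, $\Gamma_0=x_1:B_1,\ldots,x_n:B_n$ and $\Delta$,
and a substitution $\sigma=[N_1/x_1,\ldots,N_n/x_n]$. The objects $N_j$
need not be well-typed. As usual, $\sigma$ avoids capture: bound
variables and the variables declared in $\Delta$ are distinct from the
$x_j$ and are not free in any $N_j$.

A {\em rigid occurrence} of $x_i$ in $P$ is a subexpression
$x_i~y_1\ldots y_k$ such that
\begin{itemize}
\item it is reached from the root of $P$ by steps that pass from an
  abstraction to its body, or from $h~M_1\ldots M_m$ to some $M_j$,
  where $h$ is a variable other than $x_1,\ldots,x_n$; and
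\item $y_1,\ldots,y_k$ are distinct variables, each declared in
  $\Delta$ or bound on the way.
\end{itemize}
For an object $P$, such an occurrence exists exactly when the judgment
$\seq{x};dom(\Delta);x_i\sqsubset_o P$ of~\cite{sbn} is derivable. For
a base type $P$, their judgment $\seq{x};x_i\sqsubset_t P$ provides
one.

\begin{theorem}
\label{theorem:rigid}
Let $P$ be an object or a base type that contains a rigid occurrence
$x_i~y_1\ldots y_k$, and suppose that
$\Gamma,\Gamma_0,\Delta\vdash P:Q$.
\begin{itemize}
\item[(a)] If $\Gamma,\Delta\sigma\vdash P\sigma:(Q\sigma)^\beta$, then
  $\Gamma\vdash N_i:(B_i\sigma)^\beta$.
\item[(b)] If
  $\Gamma,(\Delta\sigma)^\beta\vdash(P\sigma)^\beta:(Q\sigma)^\beta$
  and $N_i$ is normal, then $\Gamma\vdash N_i^*:(B_i\sigma)^\beta$ for
  a normal object $N_i^*$ that differs from $N_i$ at most in the
  annotations of its first $k$ or fewer leading abstractions.
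\end{itemize}
\end{theorem}

Note that $B_i\sigma=B_i[N_1/x_1,\ldots,N_{i-1}/x_{i-1}]$, since
$\Gamma,\Gamma_0$ is valid. Thus (a) is Theorem~1 of~\cite{sbn} when
$P$ is an object, and their Theorem~2 when $P$ is a base type and $Q$
is $\type$. Their assumptions that the types are canonical are not
needed. Part~(b) covers the reading in which assertions are kept in
normal form. The leading annotations of a well-typed normal object are
the domains of its type. Hence $N_i^*=N_i$ unless one of the first $k$
annotations of $N_i$ differs from the corresponding domain of
$(B_i\sigma)^\beta$, in which case $N_i$ cannot have that type.

\begin{proof}
Write $X^\circ$ for $X\sigma$ in case (a) and for $(X\sigma)^\beta$ in
case (b). In both cases
\[
(\lam{w}{A}{M})^\circ=\lam{w}{A^\circ}{M^\circ},
\qquad
(h~M_1\ldots M_m)^\circ=h~M_1^\circ\ldots M_m^\circ
\quad (h\notin\seq{x}).
\]
So if $L=x_i~y_1\ldots y_k$ is the rigid occurrence, $P^\circ$ has
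$L^\circ$ at the same position. Let $\Theta$ be $\Delta$ followed by
the binders above $L$. By (F2) there are types $T$ and $T'$ with
\[
\Gamma,\Gamma_0,\Theta\vdash L:T
\qquad\text{and}\qquad
\Gamma,\Theta^\circ\vdash L^\circ:T'.
\]
Say that $X$ {\em matches} $X'$ if $X\sigma=_\beta X'$. By (F1),
matching is unaffected by normalizing either side, and two products
match exactly when their domains and their bodies do. The two
classifiers of any variable of $\Gamma$ or $\Theta$ match; for $\Gamma$
this is because no $x_j$ occurs in it.

\smallskip\noindent
{\em Step 1: $T$ matches $T'$.}
Let $U$ be $L$ together with all the abstractions, possibly none, that
lie directly above it. The types of $U$ and $U^\circ$ are $T$ and $T'$
under products over the same variables, so it is enough to show that
these types match. If $U=P$, they are $Q$ and $(Q\sigma)^\beta$.
Otherwise $U$ is an argument $M_j$ of some $h~M_1\ldots M_m$, with $h$
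declared in $\Gamma$ or $\Theta$. By (F3), the two classifiers of $h$
begin with $\Pi\seq{z{:}D}$ and $\Pi\seq{z{:}D'}$, where $\seq{z}$ are
fresh, and so $D_j$ matches $D_j'$. Therefore
\[
D_j[M_1/z_1,\ldots,M_{j-1}/z_{j-1}]\,\sigma
\ =_\beta\
D_j'[M_1^\circ/z_1,\ldots,M_{j-1}^\circ/z_{j-1}].
\]
By (F3), this says that the types of $U$ and $U^\circ$ match.

\smallskip\noindent
{\em Step 2: the expected type.}
Let $C_j$ and $C_j'$ be the two types of $y_j$. No variable of $\Theta$
is free in $B_i$, so (\ref{eq:pattern}) gives
$B_i^\beta=\prds{y}{C}{T}$. By Step~1 this matches the normal type
$\prds{y}{C'}{T'}$, that is,
\begin{equation}
\label{eq:expected}
(B_i\sigma)^\beta=\prds{y}{C'}{T'}.
\end{equation}
No variable of $\Theta$ is free on the left. Hence the only variables
of $\Theta$ that can be free in $C_j'$ are $y_1,\ldots,y_{j-1}$.

\smallskip\noindent
{\em Step 3: the actual type.}
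For some $l\le k$ we can write
\[
N_i=\lambda y_1{:}G_1\ldots\lambda y_l{:}G_l.\,S
\qquad\text{and}\qquad
L^\circ=S~y_{l+1}\ldots y_k .
\]
In case (a), take $l=0$. In case (b), take the smaller of $k$ and the
number of leading abstractions of $N_i$; here $\Theta^\circ$ is normal,
so each $y_j:C_j'$ is one of its declarations. Let $E$ be the type of
$S$ in $\Gamma,\Theta^\circ$. The only variables of $\Theta$ that can
be free in $S$ are $y_1,\ldots,y_l$, so Step~2 and (F4) give
\[
\Gamma,y_1:C_1',\ldots,y_l:C_l'\vdash S:E
\]
in a valid context. In particular $y_{l+1},\ldots,y_k$ are not free in
$E$, and (\ref{eq:pattern}) gives
$E=\Pi y_{l+1}{:}C_{l+1}'\ldots\Pi y_k{:}C_k'.\,T'$. By $l$ uses of
{\sl abs}, the object
$\lambda y_1{:}C_1'\ldots\lambda y_l{:}C_l'.\,S$ has the type
(\ref{eq:expected}) in $\Gamma$. It is $N_i$ in case (a), and we take
it as $N_i^*$ in case (b).
\qed
\end{proof}

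\begin{remark}
\label{remark:annotations}
We cannot replace $N_i^*$ by $N_i$ in (b). Let $\Gamma$ declare types
$\nat$ and $\mathit{list}$ and an object $0:\nat$. Take
$B_1=\nat\rightarrow\nat$, $\Delta=y:\nat$, $P=x_1~y$ and
$N_1=\lam{w}{\mathit{list}}{0}$. The normalized instance is
$\Gamma,y:\nat\vdash 0:\nat$, which is derivable, yet $N_1$ has type
$\mathit{list}\rightarrow\nat$. The base type
$p~(\lam{y}{\nat}{x_1~y})$, where
$p:(\nat\rightarrow\nat)\rightarrow\type$, behaves in the same way.
\end{remark}

\begin{remark}
Rigidity is defined in~\cite{sbn} with bare variables as arguments. If
$\Gamma,\Gamma_0,\Delta$ and $P$ are canonical, one may also want to
allow $L=x_i~\hat y_1\ldots\hat y_k$. Here
$\hat y=\lams{z}{D}{y~\hat z_1\ldots\hat z_m}$ is the long form of a
variable $y$ of type $\prds{z}{D}{A}$, with $A$ a base type. We then
use the usual identity property: $\hat y$ has the type of $y$, and
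$X[\hat y/y]$ reduces to $X$ for canonical $X$. (Argue by induction on
the order of the type of $y$. Reducing $\hat y~\seq{M}$ replaces each
argument $M_j=\lams{w}{G}{R}$ by $\lams{w}{G}{R[\seq{\hat w/w}]}$,
which reduces to $M_j$. The typing of $\hat y$ follows from the two
claims for $\seq{z}$.)

By this property the substitutions in (F3) still disappear, so
$B_i=\prds{y}{C}{T}$ and Steps~1 and~2 are unchanged. The annotations
in $\hat y_j$ come from $C_j$, so no variable of $\Theta$ outside
$\seq{y}$ is free in $L^\circ$. In case (b), (F4) and {\sl abs} thus
give $\Gamma\vdash\lams{y}{C'}{L^\circ}:(B_i\sigma)^\beta$. This object
is $\beta\eta$-equal to $N_i$ once annotations are erased.
\end{remark}

\subsection{Application to proof search}

To backchain on a declaration of type $\prds{x}{B}{A}$, one must type
an instance of each $x_j$. Part~(b) supplies these premises for the
rigid variables, and the change of annotations does no harm.

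\begin{corollary}
Suppose that $\Gamma\vdash\prds{x}{B}{A}:\type$, where this type is
canonical and $A$ is a base type. Let $N_1,\ldots,N_n$ be normal
objects such that $\Gamma\vdash(A\sigma)^\beta:\type$, and suppose that
$\Gamma\vdash N_j:(B_j\sigma)^\beta$ whenever $x_j$ has no rigid
occurrence in $A$. Then changing only leading annotations of the $N_j$
yields $\sigma^*=[N_1^*/x_1,\ldots,N_n^*/x_n]$ with
$(A\sigma^*)^\beta=(A\sigma)^\beta$ and
$\Gamma\vdash N_j^*:(B_j\sigma^*)^\beta$ for all $j$.
\end{corollary}

\begin{proof}
By inversion, $\Gamma,\Gamma_0\vdash A:\type$. Take $N_j^*$ from
Theorem~\ref{theorem:rigid}(b) if $x_j$ is rigid in $A$, and let
$N_j^*=N_j$ otherwise. Every occurrence of $x_j$ in $A,B_1,\ldots,B_n$
is fully applied, so reduction discards the annotations that were
changed. The instances of these types under $\sigma$ and $\sigma^*$
therefore have the same normal forms.
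\qed
\end{proof}

\begin{remark}
Theorem~3 of~\cite{sbn} reports an application of rigidity, the
correctness of a translation to predicate logic developed
in~\cite{ppdp}. We do not prove that statement, and as printed it needs
an amendment: a nested clause treats as a rigid head a variable that
the enclosing clause instantiates. For example, declare types $e$, $q$
and $\nat$, together with $0:\nat$, $p:\nat\rightarrow\type$ and
\[
c:\prd{f}{e\rightarrow\nat}
      {((\prd{x}{e}{p~(f~x)})\rightarrow p~0)\rightarrow q}.
\]
The translation finds $x$ rigid in $p~(f~x)$ and omits its check. It
then accepts $c~(\lambda y.\,0)~(\lambda h.\,h~0)$ at type $q$,
although $h$ expects an argument of type $e$. There is no conflict with
Theorem~\ref{theorem:rigid}, in which the heads above a rigid
occurrence are never substituted for.
\end{remark}

\subsection{Related work}

The theorem and the notion of rigidity are due to Snow, Baelde and
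Nadathur~\cite{sbn,ppdp}. Their proof combines the simultaneous descent
through two derivations with the inversion of a renaming at the
occurrence. Our matching relation is a variant of the relation $\sim$
of~\cite{ppdp}. Lemma~1 of that paper concerns terms without
annotations and concludes that a suitably annotated LF object exists,
so Remark~\ref{remark:annotations} does not affect it. The restriction
to distinct bound variables as arguments comes from Miller's
patterns~\cite{miller}. Southern and Nadathur~\cite{southern} extend
rigidity to a criterion called strictness, and Reed~\cite{reed} uses a
related criterion to shorten proof terms. We do not treat these
criteria.

The shortest written-out proof of a comparable result that we know is
Saillard's~\cite[Lemma~6.3]{saillard}, for patterns in the
$\lambda\Pi$-calculus modulo rewriting. It is an induction on the
pattern, with the conclusion strengthened to relate the types of a
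pattern and of its instance. That lemma concerns literal substitution
and requires the types of the local variables to be unaffected by it,
so it does not contain the rigidity theorem. Saillard uses
(\ref{eq:pattern}) on a variable and on its instance, as we do in
Steps~2 and~3. He also observes that matching modulo $\beta$ does not
determine annotations and that they must be chosen
afterwards~\cite[Section~3 and Lemma~6.2]{saillard}.

The idea behind Step~1 appears in Blanqui's {\em derived type} of a
subterm~\cite[Definition~8]{blanqui}, which is computed from the
function symbol immediately above that subterm. The terms there are
algebraic, so they contain neither binders nor applied variables.

What we add is the use of this idea to remove the induction from the
higher-order result. The induction has not moved into (F1)--(F4): none
of them compares the typing of an expression with that of an instance,
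and the inductive proofs need such facts too. Indeed, our proof uses
less than the hypotheses on which the descent depends. If the
occurrence lies under an application, it needs only that the innermost
such application and its instance are well-typed in their contexts. The
rest of $P$ and of $P^\circ$ may be ill-typed, in which case there are
no derivations to descend through.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The rigidity theorem for LF rests on two uses of the rule for
applications. The head above a rigid occurrence determines the type of
the occurrence, and this type, together with those of the arguments,
determines the type of the variable. Both calculations can be repeated
in any well-typed instance. They give the theorem exactly for literal
instances, and up to the leading annotations of a normal object for
normalized ones. A natural next step is to use the same argument in a
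correctness proof for a translation that keeps track of instantiable
variables across nested clauses.

\end{document}
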